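# Asymptotic Learning with Ambiguous Information beyond the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker observes many sources, is ambiguous about the likelihood of each, and updates prior by prior. Reshidi, Thereze and Zhang found her limit posteriors in a scalar Gaussian model. We treat identified, finite-dimensional models with i.i.d. data, under Lipschitz, tail and prior-mass conditions. We assume neither concavity nor correct specification. We determine exactly which states she eventually always entertains, which she abandons and revives infinitely often, and which she discards. The middle class can be nonempty, but it is empty for generic data distributions. For sufficiently rich likelihood families, including Student-$t$ signals of ambiguous precision, we determine all cluster points of the posterior sets. These can be non-degenerate. In smooth, correctly specified models, ambiguity vanishes in every true state only if it never affects the posterior.

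## 1 Introduction

A regulator may receive thousands of reports on a drug and be unable to say how reliable any one of them is. If she updates under every assignment of reliabilities to reports, she holds a set of posteriors. What happens to this set as the reports accumulate?

Reshidi, Thereze and Zhang (2022, 2025), henceforth RTZ, answer this question for a scalar state with a Gaussian prior and Gaussian signals. Under an affinity and supermodularity condition on observables, their Theorem 1 shows that the limit posteriors are the point masses on an interval. Their Section 6 suggests, without proof, that ambiguity generically persists for other distributions, and that risk might persist too. (Numbering refers to the 2022 version.)

Their argument reduces each posterior to its mean. This reduction fails in general, because posteriors can have several modes. Distant states can also tie in expected log-likelihood, and the law of large numbers does not resolve ties. Since the decision-maker considers every interpretation of the data, ties cannot be dismissed as exceptional: Section 5.3 exhibits ties that survive all small tilts of the data distribution.

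Our first result classifies every state in any regular, identified, finite-dimensional model (Assumptions 1 and 2). There are two deterministic sets $M^-\subseteq M^+$. Near a state in $M^-$, the largest posterior probability tends to one. Near a state outside $M^+$, it tends to zero. Near any other state it has lower limit zero and upper limit one. Under a separation condition, the limit set in the sense of RTZ is, up to closure, the set of point masses on $M^-$.

Our second result describes whole posteriors. If the likelihood family is rich, a single family of inequalities characterizes the cluster points of the posterior sets. For generic data distributions, the posterior sets then converge to the set so described. With Student-$t$ signals, this set can contain non-degenerate beliefs, although no fixed conjecture leads to one. Thus risk does persist, but the limit set of RTZ does not detect it.

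Several consequences follow. Under Assumptions 1 and 2, worst-case expected losses converge for all bounded continuous loss functions exactly when $M^-=M^+$. For strictly concave smooth log-likelihoods we obtain a formula in any dimension. Under a second-moment condition, it contains the interval of RTZ and needs neither affinity nor supermodularity. We also show that, with directly observed Gaussian signals, a likelihood test removes the ambiguity exactly when its log-tolerance is $o(N)$.

**Related Literature.** The closest work is RTZ, which builds on Epstein and Schneider (2007, 2008). Chen (2022) characterizes the limit beliefs of an agent who interprets ambiguous signals so as to support a bias, and Fryer, Harms and Jackson (2019) study another rule of interpretation. We follow the set generated by all interpretations. Cheng (2023) shows that other revision rules remove the ambiguity in the RTZ model. Marinacci (2002) and Marinacci and Massari (2019) study ambiguity about the prior over models.

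For a single likelihood, Berk (1966) showed that posteriors concentrate on the best-fitting states and may oscillate among them. Jin (2026) studies selection among best-fitting parameters in singular models. Our outer bound, and the case without ties, combine Berk's argument with a law of large numbers for random sets in the spirit of Artstein and Vitale (1975). Our main contribution is the exact answer when there are ties. Its proof borrows Le Cam's local change of measure, Maurey's sampling argument in the stratified form of Makovoz (1996), and the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.

## 2 Setup

The state $\theta$ lies in a closed set $\Theta\subseteq\mathbb R^d$ and has prior $\pi$. Each source produces one observation. A *reading* of a source is a point $r$ of a compact set $R\subset\mathbb R^k$; in RTZ it is a precision. Under reading $r$, the observation in state $\theta$ has law
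$$G_{\theta,r}(dx)=e^{\ell(x,\theta,r)}\,\nu_r(dx).$$
The real-valued function $\ell$ is measurable in $x$ and continuous in $(\theta,r)$. Factors that do not involve $\theta$ may be absorbed in the measure $\nu_r$.

The actual observations $x_1,x_2,\dots$ are i.i.d. with law $F$. Unless we say otherwise, expectations and almost-sure statements refer to $F$. We write $B(\theta,\varepsilon)$ for an open ball in $\Theta$.

**Assumption 1 (regularity).** *There are a compact set $T\subseteq\Theta$, a point $\theta_0\in T$, a function $L\in L^2(F)$ and $c_0>0$ such that:*

*(a) on $T\times R$, the function $\ell(x,\cdot,\cdot)$ is $L(x)$-Lipschitz and $|\ell|\le L(x)$;*

*(b) $\pi(T\cap B(\theta,\varepsilon))\ge c_0\varepsilon^d$ for all $\theta\in T$ and $\varepsilon\le1$;*

*(c) either $T=\Theta$, or $\mathbb E\sup_{\theta\notin T,\,r\in R}\,[\ell(X,\theta,r)-\ell(X,\theta_0,r)]<0$.*

**Assumption 2 (identification).** *For some reading $r_0$, the laws $G_{\theta,r_0}$, $\theta\in T$, are distinct and absolutely continuous with respect to $F$.*

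Part (c) is the usual Wald-type tail condition. Assumption 2 concerns one reading only, so different states may be observationally equivalent under different readings.

**Belief Updating.** A *conjecture* assigns a reading $r_i$ to every source. After $N$ observations it yields the log-likelihood and posterior
$$\Lambda_N(\theta)=\sum_{i\le N}\ell(x_i,\theta,r_i),\qquad P_N(d\theta)\propto e^{\Lambda_N(\theta)}\pi(d\theta).$$
Let $\mathbb P_N$ be the set of all these posteriors, and let $\overline P_N(A)=\sup_{P\in\mathbb P_N}P(A)$. Posteriors are compared in the Prokhorov metric, and sets of posteriors in the induced Hausdorff distance.

As in RTZ, $\mathbb P_\infty$ is the set of limits of $P_N$ along fixed conjectures in $R^\infty$, given the realized data. A *cluster point* is a limit of posteriors $P_j\in\mathbb P_{N_j}$ with $N_j\to\infty$. Here the conjecture may change with the sample size, just as the worst case in a decision problem does.

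## 3 Asymptotic Beliefs

A *rule* is a measurable map $\sigma$ from observations to readings. Its expected log-likelihood is $K_\sigma(\theta)=\mathbb E\,\ell(X,\theta,\sigma(X))$, for $\theta\in T$. Let $\mathcal K=\mathcal K(F)$ be the closed convex hull of these functions in $C(T)$. It is compact by the Arzelà–Ascoli theorem. We call its elements *criteria*.

**Definition 1.** *Set*
$$\mathcal P=\bigcup_{K\in\mathcal K}\Delta(\arg\max K),\qquad M^+=\bigcup_{K\in\mathcal K}\arg\max K,$$
$$M^-=\{\theta:\text{ for every }\varepsilon>0,\text{ some }K\in\mathcal K\text{ has }\arg\max K\subseteq B(\theta,\varepsilon)\}.$$

These sets are compact, and $M^-\subseteq M^+$. For a finite signed measure $\mu$ on $T$, define
$$h_\mu(x)=\max_{r\in R}\int\ell(x,\theta,r)\,\mu(d\theta).$$

**Lemma 1.** *Under Assumption 1, $\max_{K\in\mathcal K}\int K\,d\mu=\mathbb E\,h_\mu$. Moreover,*
$$\mathcal P=\{P\in\Delta(T):\ \mathbb E\,h_{P-Q}\ge0\text{ for all }Q\in\Delta(T)\},\tag{1}$$
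*and $M^+=\{\theta:\delta_\theta\in\mathcal P\}$.*

Thus $P\in\mathcal P$ when no rival belief $Q$ has a higher expected log-likelihood, once every observation is read in the way that most favors $P$ over $Q$.

### 3.1 Gaussian Signals with Two States

Let $\Theta=\{0,1\}$, and let signals be Gaussian with mean $\theta$ and precision in $[1,\overline\rho]$. Suppose $F=\mathcal N(0,1)$, so the model is correctly specified. The largest posterior log-odds of state 1 form a random walk with increments $\overline\rho(x-\frac12)^+-(\frac12-x)^+$. Its drift vanishes when $\overline\rho$ equals
$$\rho^c=\frac{\mathbb E(\frac12-X)^+}{\mathbb E(X-\frac12)^+}\approx3.53.$$
Below $\rho^c$ we have $M^-=M^+=\{0\}$. Above it, $M^-=M^+=\{0,1\}$.

At $\rho^c$, however, $M^-=\{0\}$ and $M^+=\{0,1\}$. The walk oscillates, so state 1 is abandoned and revived infinitely often. Under quadratic loss, the minimax estimate accumulates at both $0$ and $\frac12$. A general theorem therefore needs both sets.

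### 3.2 The Limit Sets

Call the model *separated* if, for all $\theta\ne\theta'$ in $T$, the function $r\mapsto\ell(X,\theta,r)-\ell(X,\theta',r)$ is nowhere zero with positive probability, and is non-constant with positive probability.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Almost surely, the following hold simultaneously for all $\theta\in\Theta$.*

1. *If $\theta\in M^-$, then $\overline P_N(B(\theta,\varepsilon))\to1$ for every $\varepsilon>0$.*
2. *If $\theta\in M^+\setminus M^-$, then for all small $\varepsilon>0$,*
$$\liminf_N\overline P_N(B(\theta,\varepsilon))=0,\qquad\limsup_N\overline P_N(B(\theta,\varepsilon))=1.$$
3. *If $\theta\notin M^+$, then $\overline P_N(B(\theta,\varepsilon))\to0$ for all small $\varepsilon>0$.*

*If the model is also separated, then almost surely the closure of $\mathbb P_\infty$ is $\{\delta_\theta:\theta\in M^-\}$.*

The idea behind part 2 is that data generated in state $\theta$ favor $\theta$ against all rivals at once. A surplus of order $\sqrt N$ of such data breaks every tie for $\theta$, and a deficit of that order breaks every tie against it. Both occur infinitely often.

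To describe non-degenerate beliefs we use one more condition. Call the model *rich* if $R$ is convex and, for every nonzero signed measure $\mu$ on $T$ with $\mu(T)=0$,
$$F(h_\mu>0)>0\qquad\text{and}\qquad F(h_\mu+h_{-\mu}>0)>0.$$
The first inequality says that some evidence can be read as favoring any given belief over any other. The second says that the reading matters for this comparison.

**Theorem 2.** *Let Assumption 1 hold. Almost surely every cluster point belongs to $\mathcal P$, and the following hold.*

1. *If every criterion has a unique maximizer, then $\mathbb P_N\to\mathcal P=\mathbb P_\infty=\{\delta_\theta:\theta\in M^+\}$.*
2. *If the model is rich, then the set of cluster points is exactly $\mathcal P$.*

The oscillation in Section 3.1 is exceptional. For $w\in L^\infty(F)$, define the *tilt* $dF^w\propto e^w\,dF$. Let $W$ be the open set of $w$ for which Assumption 1(c) holds under $F^w$. It contains $0$, and our other conditions are unaffected by tilting.

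**Proposition 1.** *Let Assumption 1 hold. For a residual set of $w\in W$, the following hold when the data have law $F^w$. Under Assumption 2, $M^-=M^+$. If the model is rich, $\mathbb P_N\to\mathcal P$ almost surely.*

## 4 Asymptotic Estimate

The decision-maker chooses $g$ from a compact metric space. Her loss $u(g,\theta)$ is continuous, and $\max_g|u(g,\cdot)|$ is $\pi$-integrable. Define
$$\Gamma_N(g)=\sup_{P\in\mathbb P_N}\int u(g,\theta)\,P(d\theta),\qquad\Gamma(g)=\max_{\theta\in M^+}u(g,\theta).$$

**Theorem 3.** *Under Assumptions 1 and 2, almost surely $\limsup_N\Gamma_N(g)=\Gamma(g)$ for all $g$. If $M^-=M^+$, then almost surely $\Gamma_N\to\Gamma$ uniformly, and every accumulation point of minimizers of $\Gamma_N$ minimizes $\Gamma$. If $M^-\ne M^+$, then for some bounded continuous loss, $\Gamma_N$ almost surely fails to converge.*

Persistent risk therefore has no effect on the limiting worst case. Every state supporting a non-degenerate cluster point is itself a point-mass cluster point.

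## 5 Applications

In this section $\Theta=\mathbb R^d$, the prior has a positive continuous density, and $T$ is a closed ball. Assumption 1(b) then holds. We also take the score $\nabla\ell=\nabla_\theta\ell$ to be continuous in $(\theta,r)$.

### 5.1 Concave Log-Likelihoods

**Proposition 2.** *If Assumption 1 holds and $\ell$ is strictly concave in $\theta$, then almost surely*
$$\mathbb P_N\to\mathbb P_\infty=\Big\{\delta_\theta:\ \mathbb E\max_{r\in R}v\cdot\nabla\ell(X,\theta,r)\ge0\ \text{ for all }v\in\mathbb R^d\Big\}.$$

In RTZ, precision $\rho\in[\underline\rho,\overline\rho]$ turns an observable $x$ into a Gaussian signal $s(x,\rho)$. We may thus take $\ell=\rho s(x,\rho)\theta-\rho\theta^2/2$. Suppose $\rho\mapsto\rho s(x,\rho)$ has a bound and a Lipschitz constant that are square-integrable in $x$. Then Assumption 1 holds with $\theta_0=0$ and $T$ large, part (c) by monotone convergence. The limit set consists of the point masses on $[\underline m,\overline m]$, where
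$$\mathbb E\max_\rho\rho\,[s(X,\rho)-\overline m]=0=\mathbb E\min_\rho\rho\,[s(X,\rho)-\underline m].$$
RTZ assume that $\rho s(x,\rho)$ is affine in $\rho$, with a slope strictly increasing in $x$. Label observables by this slope. The optimizers above then switch at $x=\overline m$ and $x=\underline m$, which gives their two fixed-point equations. For directly observed signals, the endpoints are expectiles (Newey and Powell, 1987).

For a multidimensional example, let signals be $\mathcal N(\theta,A^{-1})$, where $A$ is any symmetric matrix with eigenvalues in $[\underline\rho,\overline\rho]$. Suppose $\mathbb E|X|^2<\infty$. Then $\nabla\ell=A(x-\theta)$, and
$$\max_A v\cdot Az=\tfrac12(\overline\rho+\underline\rho)\,v\cdot z+\tfrac12(\overline\rho-\underline\rho)\,|v||z|.$$
The surviving states are therefore the solutions of
$$|\theta-\mathbb EX|\le\frac{\overline\rho-\underline\rho}{\overline\rho+\underline\rho}\;\mathbb E|X-\theta|.$$

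### 5.2 When Does Ambiguity Vanish?

Suppose $\nu_r=\nu$ is a common $\sigma$-finite measure and $\theta\mapsto G_{\theta,r}$ is injective for each $r$. In true state $\theta^*$, let $F=\int G_{\theta^*,r}\,\zeta(dr)$, where $\zeta$ is the distribution of true readings. Suppose that for each $\theta^*$, Assumption 1 holds with $\theta^*$ interior to $T$. Let $U$ be the set of $\theta$ at which $\nabla\ell(x,\theta,r)$ depends on $r$ for a set of $x$ of positive $\nu$-measure.

**Proposition 3.** *In this setting $U$ is open. If $\theta^*\in U$, then $\liminf_N\operatorname{diam}\mathbb P_N>0$ almost surely. If $U$ is empty, then in every true state $\mathbb P_N$ is almost surely a singleton for all $N$.*

So ambiguity either persists on a nonempty open set of true states or never reaches the posterior. This is a precise form of the suggestion of RTZ, and it needs no genericity qualification.

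### 5.3 Heavy Tails and Persistent Risk

Let a signal be $\theta+\epsilon/\sqrt\rho$, where $\epsilon$ is Student-$t$ with $q>0$ degrees of freedom and $\rho\in[\underline\rho,\overline\rho]$, with $0<\underline\rho<\overline\rho$.

**Proposition 4.** *Let $F$ be equivalent to Lebesgue measure, with $\mathbb E\log(1+|X|)<\infty$.*

1. *The model satisfies Assumptions 1 and 2 and is separated and rich. Hence, almost surely, $\mathbb P_\infty$ contains only point masses, and the cluster points are exactly those in (1).*
2. *Fix $\overline\rho$, and let $F$ be symmetric about $0$. If $\underline\rho$ is small enough, then $\mathcal P$ contains all mixtures of two distinct point masses. The same holds for all sufficiently small tilts of $F$.*

Part 2 includes correctly specified cases, such as $F=G_{0,\overline\rho}$.

## 6 Discussion

**Updating Rule.** RTZ single out full Bayesian updating as their essential assumption. It can be weakened considerably. Let $\nu_r=\nu$. Following Epstein and Schneider (2007), retain a conjecture only if its marginal likelihood $\int e^{\Lambda_N}d\pi$ is at least $e^{-c_N}$ times the largest one, where $c_N\ge0$. Maximum-likelihood updating is the case $c_N=0$. Put $\lambda^*=\max_{K\in\mathcal K}\max_TK$ and, for $\theta\in M^+$,
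$$I(\theta)=\lambda^*-\max\{K(\theta):K\in\mathcal K,\ \theta\in\arg\max K\}.$$

**Proposition 5.** *Let Assumption 1 hold, and let every criterion have a unique maximizer.*

1. *For all but countably many $\kappa\in(0,\infty)$, if $c_N/N\to\kappa$, the set of retained posteriors converges almost surely to $\{\delta_\theta:I(\theta)\le\kappa\}$.*
2. *In the RTZ model with directly observed signals and true state $\theta^*$, this set converges almost surely to $\{\delta_{\theta^*}\}$ if and only if $c_N/N\to0$.*

**Scope.** Assumption 1 includes a second-moment condition that RTZ do not state. Both of their leading observables satisfy it. When criteria can have several maximizers, we identify $\mathbb P_\infty$ only up to closure and only for separated models. If such a model is not rich, we do not determine which non-degenerate elements of $\mathcal P$ are cluster points.

## Appendix: Proofs

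### Preliminaries

Write $\overline L_N=N^{-1}\sum_{i\le N}L(x_i)$, which converges almost surely. At points of $T$ within $1/N$ of a maximizer of $\Lambda_N$ on $T$, we have $\Lambda_N\ge\max_T\Lambda_N-\overline L_N$. By Assumption 1(b), every conjecture therefore satisfies
$$\int e^{\Lambda_N}d\pi\ge c_0N^{-d}e^{\max_T\Lambda_N-\overline L_N},\qquad\frac{dP_N}{d\pi}(\theta)\le\frac{N^d}{c_0}\,e^{\overline L_N+\Lambda_N(\theta)-\max_T\Lambda_N}.\tag{2}$$
By Assumption 1(c) and the strong law, there is $\beta>0$ such that almost surely, for large $N$ and all conjectures,
$$\Lambda_N\le\Lambda_N(\theta_0)-2\beta N\quad\text{and}\quad dP_N/d\pi\le e^{-\beta N}\qquad\text{outside }T.\tag{3}$$
Conditioning the prior on $T$ thus changes no limit or cluster point. **Through the proof of Proposition 1, we take $\Theta=T$.**

We use two published results besides textbook ones.

*Fort (1951).* An upper semicontinuous map from a Baire space to the nonempty compact subsets of a metric space is continuous at every point of a residual set.

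*Van der Vaart and Wellner (1996, Theorem 2.14.1).* Let $\mathcal F$ be a pointwise measurable class with envelope $\Phi$. Let $n(\varepsilon)$ bound its covering number at radius $\varepsilon\|\Phi\|_{L^2(\lambda)}$ in $L^2(\lambda)$, for all discrete probability measures $\lambda$. Then for i.i.d. $Z_i$ and a universal constant $C$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le N}\big(f(Z_i)-\mathbb Ef\big)\Big|\le C\sqrt N\,\|\Phi\|_2\int_0^1\sqrt{1+\log n(\varepsilon)}\,d\varepsilon.$$

### Proof of Lemma 1

Clearly $\int K_\sigma\,d\mu\le\mathbb Eh_\mu$. Conversely, let $\sigma(x)$ be the first point of a countable dense subset of $R$ that attains $h_\mu(x)$ to within $\varepsilon$. Then $\int K_\sigma\,d\mu\ge\mathbb Eh_\mu-\varepsilon$. This proves the first claim.

Next, $P\in\mathcal P$ if and only if $\max_K\min_Q\int K\,d(P-Q)\ge0$. The payoff is continuous and affine in each argument, and both sets are compact and convex. The minimax theorem gives (1). The last claim is immediate. ∎

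### Auxiliary Lemmas

**Lemma 2.** *Almost surely: (i) $\operatorname{dist}(\Lambda_N/N,\mathcal K)\to0$ in $C(T)$, uniformly over conjectures; (ii) for every $K\in\mathcal K$, some conjecture has $\Lambda_N/N\to K$ in $C(T)$.*

*Proof.* (i) By Hahn–Banach and Lemma 1,
$$\operatorname{dist}(\Lambda_N/N,\mathcal K)\le\sup_{\|\mu\|\le1}\Big(\frac1N\sum_{i\le N}h_\mu(x_i)-\mathbb Eh_\mu\Big),$$
where $\|\mu\|$ is total variation. We have $|h_\mu-h_{\mu'}|\le L\,\|\mu-\mu'\|_{BL}$ for the bounded-Lipschitz norm, in which $\{\|\mu\|\le1\}$ is totally bounded. The strong law on finite nets shows that the right side tends to zero.

(ii) Take a countable dense subset of $\mathcal K$ consisting of rational convex combinations of functions $K_\sigma$. Each is attained by cycling periodically through its rules, by the strong law in $C(T)$. Work on the event where all are attained.

Given $K$, choose $K_j$ in this subset with $\|K_j-K\|<1/j$, and let $\Lambda^j_N$ be the log-likelihood of its conjecture. Choose $N_j\ge2N_{j-1}$ such that $\|\Lambda^j_N-NK\|\le2N/j$ for $N\ge N_j$. Follow the $j$th conjecture on $(N_j,N_{j+1}]$. For $N\in(N_J,N_{J+1}]$,
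$$\|\Lambda_N-NK\|\le O(1)+\sum_{j\le J}\frac{4\min(N,N_{j+1})}{j}\le O(1)+8N\sum_{j\le J}\frac{2^{j-J}}j=o(N).\qquad∎$$

**Lemma 3.** *There is $C=C(T,R)$ such that, for an i.i.d. sample from any law $F'$,*
$$\mathbb E_{F'}\sup_{\theta\in T,\,Q\in\Delta(T)}\Big|\sum_{i\le N}\big(h_{\delta_\theta-Q}(x_i)-\mathbb E_{F'}h_{\delta_\theta-Q}\big)\Big|\le C\sqrt N\,\|L\|_{L^2(F')}.$$
*The same bound holds for the centered sums of $\ell(x_i,\theta,r_i)$, $\theta\in T$, when the pairs $(x_i,r_i)$ are i.i.d. with first marginal $F'$.*

*Proof.* Both classes have envelope $2L$. Both are indexed continuously by compact metric spaces, so they are pointwise measurable. The second is Lipschitz in $\theta$ and has polynomial covering numbers. It remains to bound the covering numbers of the first. Fix a probability measure $\lambda$ with $L\in L^2(\lambda)$. Below, $C$ depends only on $T$ and $R$.

For $n\ge2$, partition $T$ into at most $n$ cells of diameter at most $Cn^{-1/d}$, and put $\eta=n^{-1/2-1/d}$. Given $Q$, split its restriction to each cell of mass $a$ into $\lceil na\rceil$ equal parts. This gives $Q=\sum_{j\le2n}q_jQ_j$, where $q_j\le1/n$ and each $Q_j$ is a probability measure on one cell. Draw $Y_j\sim Q_j$ independently, and set $Q'=\sum_jq_j\delta_{Y_j}$.

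For fixed $(x,r)$, Hoeffding's inequality shows that $\int\ell(x,\cdot,r)\,d(Q'-Q)$ is centered sub-Gaussian with variance proxy at most $CL(x)^2\eta^2$. It is $2L(x)$-Lipschitz in $r$, and $R$ has an $\eta$-net of size at most $n^C$. Hence
$$\mathbb E_Y\max_r\Big|\int\ell(x,\cdot,r)\,d(Q'-Q)\Big|^2\le CL(x)^2\eta^2\log n.$$
Integrating over $\lambda$, we find a realization of $Q'$ with
$$\|h_{\delta_\theta-Q}-h_{\delta_\theta-Q'}\|_{L^2(\lambda)}\le C\eta\sqrt{\log n}\,\|L\|_{L^2(\lambda)}.$$
Round $\theta$ and the $Y_j$ to an $\eta$-net of $T$, and the $q_j$ to multiples of $\eta/n$. This adds an error of at most $C\eta L(x)$ and leaves at most $e^{Cn\log n}$ functions. Since $\eta=n^{-1/2-1/d}$, we obtain $\log n(\varepsilon)\le C\varepsilon^{-p}$ for some $p<2$. The entropy integral is finite. ∎

An *auxiliary law* is a probability measure $F^\circ$ with bounded density with respect to $F$. Given one, put $F_t=F+t(F^\circ-F)$. This is a probability measure for all small $t$ of either sign.

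**Lemma 4.** *Let $A_N$ be permutation-invariant events in the first $N$ observations. If $\liminf_NF_{c/\sqrt N}^{\otimes N}(A_N)>0$ for some $c\in\mathbb R$, then under $F$, almost surely $A_N$ occurs infinitely often.*

*Proof.* Let $V$ be the variance of $dF^\circ/dF$ under $F$. The likelihood ratio of the two product measures has second moment $(1+c^2V/N)^N\le e^{c^2V}$. By Cauchy–Schwarz, $\liminf_NF^{\otimes N}(A_N)>0$. Thus $\{A_N\text{ infinitely often}\}$ has positive probability. It is invariant under finite permutations, so the Hewitt–Savage law applies. ∎

In the next two lemmas, $\theta_1,\dots,\theta_m\in T$, $\varepsilon\in(0,1)$, and the balls $B_j=B(\theta_j,\varepsilon)$ are disjoint. Let $S$ be the unit simplex in $\mathbb R^m$.

**Lemma 5.** *Suppose that $m=1$ and Assumption 2 holds, or that the model is rich. There are an auxiliary law $F^\circ$, criteria $K_1,\dots,K_m\in\mathcal K(F^\circ)$ and $\gamma>0$ such that, for every $s\in S$, the function $K_s=\sum_js_jK_j$ satisfies*
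$$\max_jK_s(\theta_j)\ge K_s(\theta)+\gamma\qquad\text{for all }\theta\in Z_s:=T\setminus\bigcup_{j:s_j>0}B_j.\tag{4}$$

*Proof. First case.* Let $p=dG_{\theta_1,r_0}/dF$, $w_n=\min(p,n)$, and $D_\theta(x)=\ell(x,\theta,r_0)-\ell(x,\theta_1,r_0)$. Since $-D\ge2(1-e^{D/2})$ and $1-e^{D/2}\le1$,
$$-\int D_\theta w_n\,dF\ge2\Big(1-\int e^{D_\theta/2}\,dG_{\theta_1,r_0}\Big)-2\int(p-w_n)\,dF.$$
The integral in parentheses is the Hellinger affinity of $G_{\theta,r_0}$ and $G_{\theta_1,r_0}$. It is continuous in $\theta$ by Scheffé's lemma, and it is less than one on the compact set $T\setminus B_1$. For large $n$ the right side is therefore uniformly positive there. Take $dF^\circ\propto w_n\,dF$ and the constant rule $r_0$.

*Second case.* For bounded measurable $w\ge0$, let $\mathcal K[w]$ be the closed convex hull of the functions $\mathbb E[w(X)\ell(X,\cdot,\sigma(X))]$. It is compact, with support function $\mu\mapsto\mathbb E[wh_\mu]$. Hence $\mathcal K[w+w']=\mathcal K[w]+\mathcal K[w']$.

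Work in $C(T)$ modulo constants, whose dual consists of the signed measures of mass zero. The convex cone $\bigcup_w\mathcal K[w]$ is dense. Otherwise some $\mu\ne0$ would have $\mathbb E[wh_\mu]\le0$ for all $w$, contrary to richness. The linear space $\bigcup_{a>0}a(\mathcal K-\mathcal K)$ is also dense. Otherwise some $\mu\neq0$ would have $\mathbb E[h_\mu+h_{-\mu}]=0$. The integrand is nonnegative, so this again contradicts richness.

Take continuous $g_j:T\to[0,1]$ with $g_j(\theta_j)=1$ and $g_j=0$ outside $B_j$. Put $\eta=1/(8m)$. Choose $a>0$ and $J_j,J_j'\in a\mathcal K$ with $J_j-J'_j$ within $\eta$ of $g_j$. Then choose $w$ and $J_0\in\mathcal K[w]$ within $\eta$ of $-\sum_iJ'_i$. The function
$$J_0+J_j+\sum_{i\ne j}J'_i\in\mathcal K[w+ma]$$
is within $2\eta$ of $g_j$, modulo constants. The $g_j$ satisfy (4) with gap $1/m$, so these functions satisfy it with gap $1/(2m)$. Divide them by $\mathbb E[w+ma]$, and take $dF^\circ\propto(w+ma)\,dF$. ∎

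Fix positive weights $p_j$ summing to one, and define
$$A_N=\{\text{some }P\in\mathbb P_N\text{ has }P(B_j)\ge(1-\varepsilon)p_j\text{ for all }j\}.$$
This event is permutation-invariant. It is measurable because $P_N(B_j)$ is continuous on the compact set $R^N$.

**Lemma 6.** *In the setting of Lemma 5, there is $\delta>0$ with the following property. For almost every i.i.d. $F^\circ$ sequence $(y_i)$, every $b$, and all large $N$, a sample of size $N$ lies in $A_N$ whenever:*

*(i) it contains $y_1,\dots,y_n$ for some $n\ge\sqrt N$, and $\overline L_N\le b$;*

*(ii) the other $N-n$ observations have readings whose total log-likelihood $\Lambda'$ satisfies, for each $j$, $\Lambda'(\theta_j')\ge\max\Lambda'-\gamma n/4$ at some $\theta'_j\in B(\theta_j,\delta)$.*

*Proof.* Choose $\delta$ so that $|K_i-K_i(\theta_j)|\le\gamma/4$ on $B(\theta_j,\delta)$ for all $i,j$. By Lemma 2(ii) for $F^\circ$, each $K_j$ is attained by a conjecture $(r^j_i)_i$ for $(y_i)$.

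For $s\in S$, divide $[0,n]$ into consecutive intervals of lengths $ns_1,\dots,ns_m$. Let $\lambda_{ij}(s)$ be the length of the overlap of $[i-1,i]$ with the $j$th interval. Give $y_i$ the reading $\sum_j\lambda_{ij}(s)r_i^j$. This lies in $R$, because $R$ is convex when $m>1$, and it is continuous in $s$.

At most $m-1$ observations receive mixed readings. Each contributes at most $\max_{i\le n}L(y_i)=o(n)$. Each remaining block contributes a difference of two partial sums of one conjecture. The log-likelihood of the whole sample is thus
$$\Lambda'+nK_s+o(n),$$
uniformly in $s$ and $\theta$, with an error that depends only on $(y_i)$.

By (4) and (ii), its maximum exceeds its values on $Z_s$ by at least $\gamma n/2-o(n)$. By (2), for large $N$ the resulting posterior $P^s$ satisfies
$$P^s(Z_s)\le e_N:=c_0^{-1}N^de^{b-\gamma\sqrt N/4}\longrightarrow0.$$

Let $S_j$ be the closed set of $s$ at which $i=j$ maximizes $P^s(B_i)/p_i$. The maximum is at least $\sum_iP^s(B_i)\ge1-e_N$. If $s_j=0$, then $B_j\subseteq Z_s$ and $P^s(B_j)/p_j\le e_N/p_j$. So for large $N$, every $s$ lies in some $S_j$ with $s_j>0$. This is the hypothesis of the KKM lemma, which gives a point $s\in\bigcap_jS_j$. There $P^s(B_j)\ge(1-e_N)p_j$ for all $j$. ∎

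### Proof of Theorems 1 and 2

**Step 1. The outer bound.** Suppose posteriors converge to $P$ along a subsequence. By Lemma 2(i), along a further subsequence their log-likelihoods satisfy $\Lambda_N/N\to K\in\mathcal K$. By (2), the posterior mass outside any neighborhood of $\arg\max K$ vanishes. Thus $P\in\mathcal P$. Since $M^+$ and $\Delta(T)$ are compact, Theorem 1(3) follows.

**Step 2. Attaining a criterion.** By Lemma 2(ii) and (2), each $K\in\mathcal K$ has a fixed conjecture whose posteriors concentrate on every neighborhood of $\arg\max K$. This proves Theorem 1(1). If all maximizers are unique, it gives $\mathcal P\subseteq\mathbb P_\infty$. Together with Step 1 and compactness, this proves Theorem 2(1).

**Step 3. Favorable fluctuations.** Let $P=\sum_jp_j\delta_{\theta_j}$ be supported on $\arg\max K$, and suppose Lemma 5 applies. Fix a small $\varepsilon$, and put $t=c/\sqrt N$.

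Generate a sample from $F_t^{\otimes N}$ as follows. Independently at each position, take the next term of an i.i.d. $F^\circ$ sequence with probability $t$. Otherwise draw from $F$. The number $n$ of $F^\circ$ terms is at least $c\sqrt N/2$ with probability tending to one.

Choose a finite convex combination of functions $K_\sigma$ within $1/N$ of $K$. Read each $F$ draw by a rule selected independently with these weights. Condition on the positions, and apply Lemma 3 and Markov's inequality. With probability at least $3/4$,
$$\|\Lambda'-(N-n)K\|\le C_1\sqrt N,$$
where $C_1$ does not depend on $c$ or $N$. On this event $\Lambda'(\theta_j)\ge\max\Lambda'-2C_1\sqrt N$ for all $j$. Also $\overline L_N\le b:=4(\mathbb E_FL+\mathbb E_{F^\circ}L)$ with probability at least $3/4$.

Take $c\ge\max(2,16C_1/\gamma)$. Lemma 6 gives $\liminf_NF_t^{\otimes N}(A_N)\ge1/2$. By Lemma 4, under $F$ the event $A_N$ almost surely occurs infinitely often. Letting $\varepsilon\to0$ along a sequence, $P$ is almost surely a cluster point.

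The set of cluster points is closed. Under Assumption 2, apply the above to a countable dense subset of $\{\delta_\theta:\theta\in M^+\}$. This gives the upper limit in Theorem 1(2). Under richness, apply it to a countable dense set of finitely supported elements of $\mathcal P$. This proves Theorem 2(2).

**Step 4. Unfavorable fluctuations.** Let Assumption 2 hold, and let $\theta\in T\setminus M^-$. For some $\varepsilon\in(0,1)$, every criterion has a maximizer in the compact set $Z=T\setminus B(\theta,\varepsilon)$. For each $\theta'\in T$, therefore,
$$\max_{K\in\mathcal K}\min_{Q\in\Delta(Z)}\int K\,d(\delta_{\theta'}-Q)\le0.$$
By the minimax theorem and Lemma 1, there is $Q_{\theta'}\in\Delta(Z)$ such that $f_{\theta'}:=h_{\delta_{\theta'}-Q_{\theta'}}$ has $\mathbb E_Ff_{\theta'}\le0$.

Apply Lemma 5 with $m=1$ and $\theta_1=\theta$. By continuity, there is $\delta>0$ such that $K_1(\theta')\ge\max_ZK_1+\gamma/2$ on $B(\theta,\delta)$. Hence $\mathbb E_{F^\circ}f_{\theta'}\ge\gamma/2$ there. For all small $t>0$,
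$$\mathbb E_{F_{-t}}f_{\theta'}=(1+t)\,\mathbb E_Ff_{\theta'}-t\,\mathbb E_{F^\circ}f_{\theta'}\le-t\gamma/2\qquad\text{for all }\theta'\in B(\theta,\delta).\tag{5}$$

Take $t=c/\sqrt N$. For large $N$ we have $F_{-t}\le2F$. By Lemma 3, with $F_{-t}^{\otimes N}$-probability at least $1/2$, all the sums $\sum_if_{\theta'}(x_i)$ lie within $C_2\sqrt N$ of their means. Here $C_2$ does not depend on $c$. Choose $c=2(C_2+1)/\gamma$. On that event, every conjecture and every $\theta'\in B(\theta,\delta)$ satisfy
$$\Lambda_N(\theta')-\max_T\Lambda_N\le\int\Lambda_N\,d(\delta_{\theta'}-Q_{\theta'})\le\sum_{i\le N}f_{\theta'}(x_i)\le-\sqrt N.$$
The event that the leftmost expression is at most $-\sqrt N$ for all such conjectures and $\theta'$ is measurable and permutation-invariant. By Lemma 4, it occurs infinitely often, almost surely under $F$. Then (2) gives $\liminf_N\overline P_N(B(\theta,\delta))=0$.

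Countably many of these balls cover $T\setminus M^-$. This completes Theorem 1(2).

**Step 5. Fixed conjectures.** Assume separation. The functions $\xi_i=\ell(x_i,\cdot,\cdot)$ are i.i.d. in the separable space $C(T\times R)$. Almost surely, every point in the support of their law is a subsequential limit of $(\xi_i)$. Work on this event.

Suppose $P_N\to P$ along a fixed conjecture, and $\theta\ne\theta'$ lie in the support of $P$. By separation, some $\xi$ in the support of the law of $\xi_1$ has $\xi(\theta,r)\ne\xi(\theta',r)$ for all $r$. Take a subsequence with $\xi_{N+1}\to\xi$ and $r_{N+1}\to r$. Passing to the limit in
$$dP_{N+1}\propto e^{\xi_{N+1}(\cdot,r_{N+1})}\,dP_N$$
gives $dP\propto e^{\xi(\cdot,r)}\,dP$. So $\xi(\cdot,r)$ is constant on the support of $P$, a contradiction. Hence $P$ is a point mass, and parts 2 and 3 of Theorem 1 place it in $M^-$.

Conversely, fix $\theta\in M^-$ and $\varepsilon>0$. The criteria with $\arg\max K\subseteq B(\theta,\varepsilon)$ form a nonempty open subset of $\mathcal K$. By Fort's theorem, it contains a continuity point $K$ of the map $\arg\max$.

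Suppose $K$ has two maximizers $\theta_1,\theta_2$, and put $\mu=\delta_{\theta_1}-\delta_{\theta_2}$. Separation gives $\mathbb E[h_\mu+h_{-\mu}]>0$. By Lemma 1, some criterion $K'$ distinguishes the two points, say $K'(\theta_1)>K'(\theta_2)$. For every $t\in(0,1]$, the criterion $(1-t)K+tK'$ then has no maximizer in the neighborhood $\{K'<K'(\theta_1)\}$ of $\theta_2$. This contradicts continuity at $K$.

So $K$ has a unique maximizer. By Step 2, $\mathbb P_\infty$ contains a point mass within $\varepsilon$ of $\theta$. ∎

### Proof of Proposition 1

By (1), the map $w\mapsto\mathcal P(F^w)$ has closed graph. Its values are nonempty subsets of the compact space $\Delta(T)$, so it is upper semicontinuous. By Fort's theorem, it is continuous on a residual subset of $W$. Fix a continuity point, and rename the corresponding law $F$. For any auxiliary law, $F_{-t}$ is a tilt of $F$ by a function that tends uniformly to zero as $t\to0$.

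Let Assumption 2 hold, and suppose $\theta\in M^+\setminus M^-$. By (5), for small $t>0$ no criterion of $F_{-t}$ has a maximizer in $B(\theta,\delta)$. Thus $\mathcal P(F_{-t})$ stays away from $\delta_\theta\in\mathcal P(F)$, contradicting continuity.

Now assume richness. Fix a finitely supported $P\in\mathcal P(F)$ and a small $\varepsilon$. Take $F^\circ$ and $\delta$ from Lemmas 5 and 6. By continuity, for a small fixed $t>0$, some $K'\in\mathcal K(F_{-t})$ has a maximizer in each $B(\theta_j,\delta)$.

We have $F=(1-\tau)F_{-t}+\tau F^\circ$ with $\tau=t/(1+t)$. So the data can be generated by randomly merging i.i.d. sequences from these two laws. Almost surely $n/N\to\tau$, and Lemma 2(ii) for $F_{-t}$ gives readings with $\Lambda'=(N-n)K'+o(N)$. By Lemma 6, $A_N$ holds for all large $N$.

Apply this to a countable dense set of such $P$ and a sequence $\varepsilon\to0$. We get $\operatorname{dist}(P,\mathbb P_N)\to0$ for all $P\in\mathcal P$. Step 1 and compactness give $\mathbb P_N\to\mathcal P$. ∎

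### Proof of Theorem 3

By (3), states outside $T$ contribute at most $e^{-\beta N}\int\max_g|u|\,d\pi$, so we may again take $\Theta=T$. Step 1 gives $\limsup_N\Gamma_N(g)\le\Gamma(g)$, and Step 3 gives equality.

If $M^-=M^+$, Theorem 1(1) gives $\liminf_N\Gamma_N(g)\ge\Gamma(g)$. The functions $\Gamma_N$ are equicontinuous, so convergence is uniform. The claim about minimizers follows.

If $\theta\in M^+\setminus M^-$, take a continuous loss with values in $[0,1]$ that equals one at $\theta$ and vanishes outside a small ball around it. By Theorem 1(2), $\Gamma_N$ has lower limit $0$ and upper limit $1$. ∎

### Proof of Proposition 2

For $\theta\ne\theta'$ in $T$ with midpoint $\overline\theta$, every criterion satisfies
$$2K(\overline\theta)-K(\theta)-K(\theta')\ge\mathbb E\min_r\,[2\ell(X,\overline\theta,r)-\ell(X,\theta,r)-\ell(X,\theta',r)]>0.$$
Maximizers are therefore unique, and Theorem 2(1) applies. It remains to compute $M^+$.

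By Assumption 1(c) and continuity,
$$\mathbb E\max_r\,[\ell(X,\theta,r)-\ell(X,\theta_0,r)]<0\qquad\text{unless }\theta\text{ is interior to }T.\tag{6}$$
If $\theta\in M^+$, then $\theta$ is interior by (1) and (6). Take $Q=\delta_{\theta-av}$ in (1), divide by $a$, and let $a\downarrow0$. The difference quotients converge uniformly in $r$ and are bounded by $L|v|$. This gives the stated inequality.

Conversely, suppose that inequality holds for all $v$. If $Q\in\Delta(T)$ has mean $\theta_Q$, concavity gives
$$\ell(x,\theta,r)-\int\ell(x,\cdot,r)\,dQ\ge(\theta-\theta_Q)\cdot\nabla\ell(x,\theta,r).$$
Maximize over $r$ and take expectations. The case $Q=\delta_{\theta_0}$ and (6) show that $\theta\in T$. Then (1) gives $\theta\in M^+$. ∎

### Proof of Proposition 3

If $\theta_n\notin U$ and $\theta_n\to\theta$, then outside one null set all the scores at the $\theta_n$ are independent of $r$. By continuity $\theta\notin U$. So $U$ is open.

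If $U$ is empty, the same argument with a countable dense set shows that, for almost every $x$, the score is independent of $r$ at every $\theta$. Integrating along segments, so are all likelihood ratios. Hence $\mathbb P_N$ is a singleton.

Now let $\theta^*\in U$. Put $K^*(\theta)=\iint\ell(x,\theta,r)\,G_{\theta^*,r}(dx)\,\zeta(dr)$. Since $\int K^*d\mu\le\mathbb Eh_\mu$ for all $\mu$, Lemma 1 gives $K^*\in\mathcal K$. The difference $K^*(\theta^*)-K^*(\theta)$ is an average of Kullback–Leibler divergences, so $\theta^*$ is the unique maximizer of $K^*$.

By continuity in $r$ and separability of $R$, there are two readings, a coordinate, and a set of positive $F$-measure on which that coordinate of the score at $\theta^*$ is strictly larger under the first reading. Take two rules that use these respective readings on this set and agree elsewhere. Their criteria have different gradients at the interior point $\theta^*$, so one of them is not maximized there.

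By Step 2, one conjecture leads to $\delta_{\theta^*}$, while another gives vanishing mass to a neighborhood of $\theta^*$. ∎

### Proof of Proposition 4

**Step 1. The assumptions.** Put $y=\sqrt{q/\rho}$ and $z=x+iy$. With $\nu_\rho=G_{0,\rho}$,
$$\ell(x,\theta,\rho)=-(q+1)\log|1-\theta/z|.$$
This vanishes at $\theta=0$, and its derivatives in $\theta$ and $\rho$ are bounded uniformly in $x$. Its supremum over $\rho$ and $|\theta|>b$ is at most $C+C\log(1+|x|)$ and decreases to $-\infty$ as $b\to\infty$. So Assumption 1 holds with $T=[-b,b]$ for large $b\ge1$. Assumption 2 is clear.

Let $\mu\ne0$ have mass zero. The function $V(z)=-\int\log|1-\theta/z|\,\mu(d\theta)$ is harmonic in the upper half-plane and vanishes at infinity. For large $|z|$,
$$V(z)=\operatorname{Re}\sum_{j\ge1}\frac{m_j}{jz^j},\qquad m_j=\int\theta^j\,d\mu.$$
By the Weierstrass theorem there is a first $j\ge1$ with $m_j\ne0$. Since $\cos j\varphi$ takes both signs on $(0,\pi)$, $V$ is positive at points of arbitrarily large imaginary part.

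By the maximum principle, $V$ is then positive somewhere on every horizontal line in the half-plane, hence on an interval of that line. So $F(h_\mu>0)>0$.

If $h_\mu+h_{-\mu}=0$ almost everywhere, then $\partial_yV=0$ on a strip, and hence on the half-plane. As $V$ vanishes at infinity, $V=0$, a contradiction. The model is therefore rich.

Richness gives the second half of separation. For the first, when $x<\theta<\theta'$, every reading strictly favors $\theta$ over $\theta'$.

**Step 2. A robust tie.** We have $\ell(x,1,\rho)+\ell(x,-1,\rho)=-(q+1)\log|1-z^{-2}|$, which is positive exactly when $x^2>y^2+\frac12$. Put $a=(q/\overline\rho+\frac12)^{1/2}$. Let $K_\pm$ be the criterion of the rule that uses $\overline\rho$ when $\pm x>a$ and $\underline\rho$ otherwise.

As $\underline\rho\to0$, $\ell(x,\pm1,\underline\rho)\to0$ uniformly in $x$. So fix $\underline\rho$ small enough that $K_\pm(1)+K_\pm(-1)>0$, and then fix $T$. Since $K_\pm(0)=0$, no criterion on the segment $[K_-,K_+]$ is maximized at $0$.

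For $x,\theta>0$, the difference
$$\ell(x,\theta,\rho)-\ell(x,-\theta,\rho)=\frac{q+1}2\log\Big(1+\frac{4x\theta}{y^2+(x-\theta)^2}\Big)$$
is strictly increasing in $\rho$. The constant rule $\underline\rho$ has an even criterion. Hence $K_+(\theta)>K_+(-\theta)$ for $\theta>0$, and all maximizers of $K_+$ are positive. Likewise, all maximizers of $K_-$ are negative.

The criteria on the segment with a nonnegative maximizer, and those with a nonpositive maximizer, form two nonempty closed sets that cover it. They must intersect. A criterion in the intersection has a positive and a negative maximizer.

The inequalities $K_\pm(1)+K_\pm(-1)>0$ and the signs of the maximizers of $K_\pm$ persist under small tilts. So does the conclusion. ∎

### Proof of Proposition 5

By (2) and (3), uniformly over conjectures,
$$\frac1N\log\int e^{\Lambda_N}d\pi=\frac1N\max_T\Lambda_N+o(1).$$
By Lemma 2, the largest of these values tends to $\lambda^*$.

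Suppose $c_N/N\to\kappa$. As in Step 1 of the main proof, every cluster point of retained posteriors comes from a criterion with $\max K\ge\lambda^*-\kappa$. Conversely, if $\max K>\lambda^*-\kappa$, the conjecture attaining $K$ is eventually retained. So all cluster points are point masses on $\{I\le\kappa\}$, and all point masses on the closure of $\{I<\kappa\}$ are limits of retained posteriors.

The set $\{I\le\kappa\}$ is compact, because $\mathcal K$ is. It can differ from the closure of $\{I<\kappa\}$ only if $\kappa$ is the minimum of $I$ on some member of a fixed countable base of $M^+$. This proves part 1.

For part 2, take $\ell=\frac12\log\rho-\frac12\rho(x-\theta)^2$, with $\theta^*$ interior to $T$. By Lemma 1, $\lambda^*=\max_\theta\mathbb E\max_\rho\ell(X,\theta,\rho)$. The integrand is strictly decreasing in $|X-\theta|$. Since $F$ is a scale mixture of normals centered at $\theta^*$, the probability of $|X-\theta|\le a$ is uniquely maximized at $\theta^*$ for every $a>0$. Hence $\theta^*$ is the only zero of $I$. If $c_N/N\to0$, the only cluster point is therefore $\delta_{\theta^*}$.

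Otherwise $c_N\ge\kappa N$ along a subsequence, for some $\kappa>0$. Let $K^*$ attain $\lambda^*$ at $\theta^*$. It is a quadratic with zero slope there. The rule that uses $\overline\rho$ above $\theta^*$ and $\underline\rho$ below it has a criterion $K'$ with positive slope at $\theta^*$. For small $t>0$, the criterion $(1-t)K^*+tK'$ has maximum above $\lambda^*-\kappa$ and a maximizer different from $\theta^*$. Its conjecture is eventually retained along the subsequence, so convergence to $\{\delta_{\theta^*}\}$ fails. ∎

## References

Artstein, Z. and Vitale, R. A. (1975). A strong law of large numbers for random compact sets. *Annals of Probability*, 3:879–882.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37:51–58.

Chen, J. Y. (2022). Biased learning under ambiguous information. *Journal of Economic Theory*, 203:105492.

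Cheng, X. (2023). Improving robust decisions with data. arXiv:2310.16281, revised 2026.

Epstein, L. G. and Schneider, M. (2007). Learning under ambiguity. *Review of Economic Studies*, 74:1275–1303.

Epstein, L. G. and Schneider, M. (2008). Ambiguity, information quality, and asset pricing. *Journal of Finance*, 63:197–228.

Fort, M. K., Jr. (1951). Points of continuity of semi-continuous functions. *Publicationes Mathematicae Debrecen*, 2:100–102.

Fryer, R. G., Harms, P., and Jackson, M. O. (2019). Updating beliefs when evidence is open to interpretation: Implications for bias and polarization. *Journal of the European Economic Association*, 17:1470–1501.

Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109.

Marinacci, M. (2002). Learning from ambiguous urns. *Statistical Papers*, 43:143–151.

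Marinacci, M. and Massari, F. (2019). Learning from ambiguous and misspecified models. *Journal of Mathematical Economics*, 84:144–149.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

Reshidi, P., Thereze, J., and Zhang, M. (2022). Asymptotic learning with ambiguous information. Working paper, August 2022.

Reshidi, P., Thereze, J., and Zhang, M. (2025). Asymptotic learning with ambiguous information. *American Economic Journal: Microeconomics*, 17:244–288.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
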